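# Cost-Effective Online Multi-LLM Selection without Approximation Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A service that combines several large language models (LLMs) must learn their quality and cost while keeping to a budget. Dai, Li, Liu, Yu and Lui model this as a combinatorial bandit that selects up to $N$ of $K$ LLMs in each of $T$ rounds. They prove an $\alpha$-approximate regret bound of $O(\sqrt{NKT\ln T}/o^*)$, where $o^*$ is a minimum observation probability. For tasks that need one satisfactory answer, their ratio is $\alpha=1-1/e$, which allows a loss linear in $T$. We obtain $\alpha=1$ and regret $O(\sqrt{KT}+K\ln^2N)$ for these tasks, with no increase in the order of the budget violation. The result holds for every subset-closed family of selections that has a linear optimization oracle, and uses $O(\log T)$ oracle calls per round. It rests on an inequality that converts the savings from early stopping into a linear objective. On matroids, a parallel batch followed by one fallback call already gives $\alpha=1$, whereas batches alone need exponentially many independence queries. We also improve the bounds for the other two reward models, give a version that never overspends, and prove matching regret lower bounds.

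## 1 Introduction

LLMs differ widely in price and in the tasks they handle well, and a service often discovers both only by using them. Dai et al. [1] formulate the resulting selection problem with a per-round budget $\rho$ and three task types. In the Any Win Combination (AWC), one good answer is enough. In the Sum Up Combination (SUC), contributions add. In the All In Combination (AIC), every selected LLM must succeed.

Their algorithm, *C2MAB-V*, solves a continuous relaxation and rounds the solution. For AWC, its guarantee is relative to a $1-1/e$ fraction of the optimum. The bound also contains $1/o^*$, the inverse of the smallest probability that a whole selection is observed, which can be exponential in $N$.

The approximation factor is the harder of the two losses to remove. Finding the best affordable set is a knapsack problem. Under the matroid constraints that [1] also considers, such problems have no fully polynomial approximation scheme in the oracle model [2]. A fixed accuracy is insufficient, because any constant gap gives linear regret.

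We get around this barrier by using a feature already present in the protocol of [1]: once an answer is accepted, the remaining LLMs are neither called nor paid for. This saving is always large enough for an efficiently computable ordered list to match the best set. Our contributions are the following.

**No Approximation Loss.** We reduce budgeted AWC selection to linear optimization with no budget. This gives $\alpha=1$ in polynomial time for cardinality constraints, matroids and matchings.

**One Fallback Call Is Necessary and Sufficient.** On matroids, all calls but one can be made in parallel. Without that one call, no polynomial-query learner has both regret and overspending at most $\mathrm{poly}(K)\,T^{1-\delta}$, for any fixed $\delta>0$.

**Tight Rates for the Nonlinear Rewards.** The table compares the bounds, up to universal constants. With no overspending permitted, we show that the minimax regret of AWC and AIC is $\Theta(\sqrt{KT/\min\{1,\rho\}})$ in the range given in Remark 4.

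| | *C2MAB-V* [1] | This paper |
|---|---|---|
| Comparator | best affordable set | best affordable distribution |
| Ratio for AWC | $1-1/e$ | $1$ |
| Regret, AWC | $\sqrt{NKT\ln T}/o^*$ | $\sqrt{KT}+K\ln^2N$ |
| Regret, AIC | $\sqrt{NKT\ln T}$ | $\sqrt{KT}$ |
| Regret, SUC | $\sqrt{NKT\ln T}+NK$ | $\sqrt{NKT}$ |
| Violation | $\sqrt{NK\ln T/T}+NK/T$ | $\sqrt{\rho K\ln T/T}+K\ln T/T$ |

## 2 Related Work and Motivation

### 2.1 Related Work

**Combinatorial and Cascading Bandits.** In the absence of a budget, Wang and Chen [3] removed the dependence on the observation probability. Vial et al. [4] and Liu et al. [5] then used variance-aware bounds to reach $\tilde O(\sqrt{KT})$ for cascades. We use both ideas. Cost-aware cascades [6, 7] trade reward against cost at a fixed exchange rate and have no budget to meet.

**Bandits with Budgets.** Multiplicative resource prices combined with optimistic estimates go back to Badanidiyuru et al. [8]. For additive rewards on matroids with total budget $B$, Sankararaman and Slivkins [9] obtain regret $\tilde O(\sqrt K(\mathrm{OPT}/\sqrt B+\sqrt{T+\mathrm{OPT}}))$. Our focus is therefore on AWC and AIC, and SUC is included because the same proof covers it. Constrained submodular bandits [10] allow more general rewards but keep an approximation factor.

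**Multi-LLM Selection.** Recent work treats time-varying demand [11] and contextual cascades [12]. Zhou and Huang [13] study subset routing with known costs and aggregate feedback. Their benchmark is a surrogate that can again lose a factor $1-1/e$. We know of no earlier polynomial-time algorithm with $\alpha=1$ for budgeted AWC on general matroids.

**Borrowed Techniques.** Our confidence bounds combine the schedule of MOSS [14] with a union of linear boundaries as in [15]. The price update has the form of Prod [16] and acts like the exponential potential of [17]. The dynamic program for cardinality constraints is due to [18, 19]. The fallback construction starts from the observation of [20] that a relaxed optimum lies between two adjacent sets. The hard matroids come from [2], and the statistical lower bounds use the change-of-measure method of [21].

### 2.2 Motivation

**Limitations of Charging the Whole Set.** Take two LLMs, each with success probability $1/2$ and cost $1$, and let $\rho=3/2$. Calling the second only when the first fails costs $3/2$ on average and succeeds with probability $3/4$. The relaxation of [1] instead requires $\mathbb E|S|\le3/2$. A set $S$ succeeds with probability at most $(1+|S|)/4$, so the relaxation earns at most $5/8$ per round, even with exact estimates.

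**Benefits of Pricing the Budget.** We attach a price to spending and minimize the failure probability plus the priced cost. The price controls long-run spending, so no rounding is needed.

## 3 Problem Formulation

We follow the notation of [1]. Write $[x]^+=\max\{x,0\}$, and $d(S)=\sum_{k\in S}d_k$ for any vector $d$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. Running times count operations on real numbers.

**Combinatorial LLM Instance.** There are $K$ LLMs and a family $\mathcal S$ of subsets of size at most $N\le K$. An *oracle* returns a member of $\mathcal S$ of maximum total weight, for any given weights. For AWC, $\mathcal S$ is closed under subsets and contains all singletons. For AIC, its members are nonempty. The *cardinality family*, used in the main text of [1], is $\{|S|\le N\}$ for AWC and $\{|S|=N\}$ otherwise.

In round $t$, LLM $k$ has an outcome $X_{t,k}\in[0,1]$ and a cost $y_{t,k}\in[0,1]$, with unknown means $\mu_k$ and $c_k$. Rounds are i.i.d. We assume $T\ge\max\{K,2\}$ and $0<\rho\le N$, since a larger budget never binds.

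**Reward Models.** The rewards for AWC, SUC and AIC are, respectively,

$$r(S;\mu)=1-\prod_{k\in S}(1-\mu_k),\qquad r(S;\mu)=\sum_{k\in S}\mu_k,\qquad r(S;\mu)=\prod_{k\in S}\mu_k .$$

Let $\bar r=N$ for SUC and $\bar r=1$ otherwise.

**Actions and Feedback.** A *batch* calls every member of a set in $\mathcal S$. A *cascade* orders such a set and calls its members until one succeeds. The learner plays cascades for AWC and batches for SUC and AIC. It observes and pays for the called LLMs, which form the set $\mathcal F_t$. The reward $r(A;\mu)$ of an action $A$ is that of its underlying set, and $\omega_k(A;\mu)$ is the probability that $A$ calls $k$.

For AWC, outcomes are binary and $(X_{t,k},y_{t,k})$ is independent of $(X_{t,j})_{j\ne k}$, so that the product formula is the success probability. Costs may be correlated with one another. For SUC and AIC, any dependence within a round is allowed.

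*Skipping* a round gives zero reward and zero cost. It is always available for AWC, as the empty cascade. For SUC and AIC we require it only in Theorems 4 and 5.

**Violation and Regret.** As in [1], the violation is

$$V(T)=\Big[\frac1T\sum_{t=1}^T\sum_{k\in\mathcal F_t}y_{t,k}-\rho\Big]^+ .$$

The *comparator actions* are the batches, together with skipping when it is available. For AWC on the cardinality family, we also include every cascade. Taking the maximum over distributions $\pi$ on comparator actions, define

$$r^*=\max_\pi\Big\{\mathbb E_{A\sim\pi}\,r(A;\mu)\ :\ \mathbb E_{A\sim\pi}\sum_k\omega_k(A;\mu)c_k\le\rho\Big\},\qquad R(T)=Tr^*-\mathbb E\sum_{t=1}^Tr(A_t;\mu).$$

We assume this program is feasible, but not that it is strictly feasible. The comparator in [1] is a single set, which the proof there needs to satisfy $c(S)\le\rho$. Hence $R(T)$ is at least the regret of [1] with $\alpha=1$.

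## 4 Algorithm Design

The algorithm has a *soft mode*, which permits a vanishing violation as in [1], and a *hard mode*, which permits none. Set $h=\ln(8KT)$ in soft mode and $h=1$ in hard mode. Let $\lfloor x\rfloor_2$ be the largest power of two not exceeding $x$, and put

$$B=\rho T,\quad D=\sqrt{KhB}+Kh,\quad \beta=\frac h{4D},\quad \epsilon_\mu=\Big\lfloor\sqrt{\tfrac K{\bar rT}}\Big\rfloor_2,\quad \epsilon_c=\Big\lfloor\frac{Kh}{16D}\Big\rfloor_2 .$$

These choices give

$$\beta N\le\tfrac14,\qquad 4\beta NB\le D,\qquad \epsilon_c\le\tfrac1{16},\qquad \epsilon_cB\le \tfrac D{16},\qquad Kh/\epsilon_c\le32D. \tag{1}$$

**Algorithm 1 (Priced multi-LLM selection).** Start with the price $\lambda_1=\beta$ in soft mode, or $\lambda_1=\bar r/\rho$ in hard mode. For $t=1,\dots,T$:

1. In hard mode, if the spending so far exceeds $B-N$, skip all remaining rounds.
2. Compute optimistic means $\bar\mu_t$ and costs $\underline c_t$ (Section 4.1).
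3. Plan an action $A_t$ for the means $u=\bar\mu_t$ and the charges $d=\lambda_t\underline c_t$ (Section 4.2).
4. Play $A_t$ and record the outcomes and costs on $\mathcal F_t$.
5. Set $\hat y_t=\sum_{k\in\mathcal F_t}\underline c_{t,k}$ and $\lambda_{t+1}=\lambda_t\big(1+\beta(\hat y_t-\rho)\big)$.

By (1), the price stays positive. The steps fit the local-cloud architecture of [1] as follows.

### 4.1 Procedures by Local Server

**Confidence Bounds.** Fix an accuracy $\epsilon=2^{-J}\le1$ and a level $h\ge1$. For $0\le j\le J$, let $\eta_j=2^j\epsilon$ and $b_j=3(j+h)/\eta_j$. For samples with partial sums $s_n$, set $U_0=1$, $L_0=0$ and

$$U_n=\min\Big\{1,\ \min_j\frac{(1+\eta_j)s_n+b_j}n\Big\},\qquad L_n=\max\Big\{0,\ \max_j\frac{s_n-b_j}{(1+\eta_j)n}\Big\}.$$

The estimate $\underline c_{t,k}$ is $L_n$ for the observed costs of LLM $k$, with parameters $(\epsilon_c,h)$. Reward estimates use parameters $(\epsilon_\mu,1)$. For AWC and SUC, $\bar\mu_{t,k}$ is $U_n$ for the observed outcomes. For AIC, it is $1-L_n$ for the observed values of $1-X_{\cdot,k}$, which is always positive.

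**Lemma 1.** *Let the samples be i.i.d. in $[0,1]$ with mean $m$.*

*(a) With probability at least $1-4e^{-h}$, we have $L_n\le m\le U_n$ for all $n$. On this event, for every $\nu$,*

$$s_\nu\le(1+\epsilon)m\nu+3h/\epsilon,\qquad \sum_{n<\nu}(m-L_n)\le8\epsilon m\nu+84h/\epsilon .$$

*(b) Both $\mathbb E\sup_n[m-U_n]^+$ and $\mathbb E\sup_n[L_n-m]^+$ are at most $4\epsilon me^{-h}$.*

*(c) $\mathbb E\sum_{n\ge0}[m-L_n-5\epsilon m]^+\le45h/\epsilon$.*

*(d) If $h=1$, then for every random integer $\nu\ge0$,*

$$\mathbb E\sum_{n<\nu}[U_n-m-6\epsilon m]^+\le48/\epsilon+3(J+1)\big(1+\ln(1+\mathbb E\nu)\big).$$

The proof is in Appendix C.1.

### 4.2 Procedures by Scheduling Cloud

Given $u\in[0,1]^K$ and $d\ge0$, the cloud seeks an action of large priced value

$$v(A;u,d)=r(A;u)-\sum_k\omega_k(A;u)d_k .$$

For AWC, call $1-v$ the *loss*. A batch $S$ has loss $\prod_{k\in S}(1-u_k)+d(S)$. A cascade $(a_1,\dots,a_n)$ has loss $x_1$, where

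$$x_{n+1}=1,\qquad x_i=d_{a_i}+(1-u_{a_i})x_{i+1}. \tag{2}$$

**AWC on a General Family.** Fix a target loss $z\in(0,1]$. Call LLM $k$ *eligible* if $d_k<zu_k$, and define

$$\theta_k=\frac{1-u_k}{1-d_k/z}\ \text{ if $k$ is eligible},\qquad \theta_k=1\ \text{ otherwise}.$$

The number $\theta_k\in[0,1]$ is the failure probability of $k$, inflated to account for its charge. The following lemma is the main new ingredient.

**Lemma 2.** *(a) If all members of $S$ are eligible and $\prod_{k\in S}\theta_k\le z$, then every cascade on $S$ has loss at most $z$.*

*(b) If the batch $S$ has loss less than $z$, then $\prod_{k\in S}\theta_k\le z$.*

One oracle call with weights $-\ln\theta_k$ minimizes the product. Bisection on $z$ therefore finds a cascade whose loss exceeds that of the best batch by at most $\epsilon_\mu$, in $\log_2(1/\epsilon_\mu)$ calls.

**AWC on the Cardinality Family.** The dynamic program of [18, 19] finds the best cascade in $O(KN+K\log K)$ time.

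**SUC.** One oracle call with weights $u_k-d_k$ finds the best batch.

**AIC.** Call the oracle with weights $\gamma\ln u_k-d_k$ for each $\gamma\in\{0,\epsilon_\mu,2\epsilon_\mu,\dots,1\}$, and keep the batch of largest value.

When skipping is available, an action of negative value is replaced by a skip. Appendix A gives the details and the proof of Lemma 2.

## 5 Performance Analysis

The proofs of this section's theorems are in Appendix C.

**Theorem 1 (Regret Bound).** *In soft mode, Algorithm 1 satisfies*

$$R(T)=\begin{cases}O(\sqrt{KT}+K\ln^2N)&\text{for AWC},\\ O(\sqrt{KT})&\text{for AIC},\\ O(\sqrt{NKT})&\text{for SUC}.\end{cases}$$

*Each round uses $O(\log T)$ oracle calls for AWC, $O(\sqrt{T/K})$ for AIC, and one for SUC.*

We write $\Gamma$ for the expression inside $O(\cdot)$ in this regret bound.

**Remark 1.** Compared with Theorem 1 of [1], the AWC ratio rises from $1-1/e$ to $1$, and the comparator is stronger. The factors $1/o^*$ and $\sqrt{\ln T}$ disappear, as does $\sqrt N$ for the two nonlinear rewards. Some oracle of this kind is needed, because AWC with zero costs is already the maximization of $\sum_{k\in S}-\ln(1-\mu_k)$. If the oracle is only $\alpha$-approximate, the AWC bound holds against $\alpha$ times the batch benchmark (Appendices A.1 and B). The budget thus adds no approximation loss of its own.

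**Theorem 2 (Violation Bound).** *In soft mode, for all three rewards, with probability at least $1-1/T$,*

$$V(T)=O\Big(\sqrt{\frac{\rho K\ln T}T}+\frac{K\ln T}T\Big).$$

**Remark 2.** The budget $\rho$ replaces $N$ in the leading term of Theorem 2 of [1]. Since $\rho\le N$ and $V(T)\le N$, the guarantee is never of larger order. For AWC, the proof in [1] treats the worst case in which the whole selected set is called. The next theorem shows how close to that case one can get while keeping $\alpha=1$.

A *batch with fallback* $(H;i)$, where $H\cup\{i\}\in\mathcal S$, calls all of $H$ and then calls $i$ only if all of $H$ failed. The fallback may be absent.

**Theorem 3 (One Fallback Call).** *Consider AWC with batch comparators, where $\mathcal S$ is a matroid accessed through independence queries.*

*(a) The regret and violation bounds of Theorems 1 and 2 can be achieved by playing batches with fallback, using $O(K^4)$ queries per round.*

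*(b) Let $K=2N\ge4$ and $\rho=1$. Suppose that a possibly randomized learner plays only batches, and that its total number of queries plus $T$ is at most $2^{K-1}/K^3$. Then on some instance, even with $\mu$ and $c$ known,*

$$R(T)+T\,\mathbb E V(T)\ge\frac T{30K^6}.$$

*(c) On the cardinality family, the bounds in (a) can be achieved with batches alone, in $O(KN^2\sqrt{T/K})$ planning time per round.*

**Remark 3.** Taking $T$ to be a large power of $K$ in (b) gives the impossibility stated in the introduction. A single sequential call therefore separates polynomial from exponential query complexity.

**Theorem 4 (Zero Violation).** *If skipping is available, then in hard mode $V(T)=0$ surely, and*

$$R(T)=O\big(\Gamma+\bar r\sqrt{KT/\rho}\big).$$

**Theorem 5 (Lower Bounds).** *Take the cardinality family with $K\ge16N$, and allow skipping. For each reward model and every learner:*

*(a) For every $\rho$, some instance has $R(T)=\Omega(\sqrt{\bar rKT})$.*

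*(b) If $K/T\le\rho\le\bar r/4$, some instance has $R(T)+\frac{\bar rT}{2\rho}\mathbb EV(T)=\Omega(\bar r\sqrt{KT/\rho})$.*

**Remark 4.** Suppose $K\ge16N$, $T\ge K\ln^4N$ and $\rho T\ge K$. Then Theorems 1 and 4 are optimal up to constants. For $\rho>\bar r/4$, part (a) alone matches Theorem 4. Part (b) also shows that, when $\rho/\bar r$ is below a small constant, regret $O(\sqrt{\bar rKT})$ forces $\mathbb EV(T)=\Omega(\sqrt{\rho K/T})$. This is within $\sqrt{\ln T}$ of the leading term in Theorem 2.

## 6 Conclusion

Budgeted multi-LLM selection can be learned efficiently with no approximation loss and at the optimal regret rate. For AWC, early stopping makes this possible, and on matroids one fallback call is enough.

The results are theoretical, and several limits remain. Beyond the cardinality family, we compete with the best distribution over sets rather than over cascades. We have not shown that the term $K\ln^2N$, or the logarithm in Theorem 2, is necessary. Finally, the AWC analysis needs independent successes and assumes that feedback is missing only because of early stopping.

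## A Planning Algorithms

### A.1 AWC on a General Family

**Proof of Lemma 2.** (a) We show by backward induction in (2) that

$$x_i\le\max\Big\{z,\ \prod_{j\ge i}\theta_{a_j}\Big\}.$$

This holds for $i=n+1$. For $i\le n$, write $k=a_i$ and suppose $x_i>z$. Then $x_{i+1}>z$, since otherwise eligibility gives $x_i\le zu_k+(1-u_k)z=z$. The induction hypothesis therefore gives $x_{i+1}\le\prod_{j>i}\theta_{a_j}$. Because $x_i>z$,

$$x_i(1-d_k/z)\le x_i-d_k=(1-u_k)x_{i+1}.$$

Hence $x_i\le\theta_kx_{i+1}$, which completes the induction.

(b) Let $f=\prod_{k\in S}(1-u_k)$, so that $f+d(S)<z$. Every $k\in S$ has $d_k<z$. It also has $\theta_k\le(1-u_k)/(1-d_k/z)$, since this ratio is at least $1$ when $k$ is ineligible. Using $\prod_{k\in S}(1-d_k/z)\ge1-d(S)/z$, we get

$$\prod_{k\in S}\theta_k\le\frac f{1-d(S)/z}<z. \tag{3}$$

∎

**Bisection.** Start with $[z_-,z_+]=[0,1]$ and store the empty cascade. At the midpoint $z$, minimize $\prod_{k\in S}\theta_k$ over $\mathcal S$ and delete the ineligible members. If some $\theta_k=0$, take $S=\{k\}$ without calling the oracle. If the product is at most $z$, store $S$ in any order and set $z_+=z$. Otherwise set $z_-=z$.

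By Lemma 2, the stored cascade always has loss at most $z_+$, and every batch has loss at least $z_-$. After $\log_2(1/\epsilon_\mu)$ steps, $z_+-z_-=\epsilon_\mu$.

**Approximate Oracles.** Suppose the oracle returns at least an $\alpha$ fraction of the maximum weight. If some set $S$ has $f^\alpha+d(S)<z$, then by (3) the returned product is at most

$$\Big(\frac f{1-d(S)/z}\Big)^\alpha\le\frac{f^\alpha}{1-d(S)/z}<z.$$

Since $1-f^\alpha\ge\alpha(1-f)$, the final cascade has value at least $\alpha\,r(S;u)-d(S)-\epsilon_\mu$ for every $S\in\mathcal S$.

### A.2 AWC on the Cardinality Family

**Cascades [18, 19].** Take an optimal cascade with the fewest members. Each $x_i$ in (2) is at most $1$, or we could cut off that tail. Each member has $d_k<u_k$, or else $x_i\ge x_{i+1}$ and we could delete it. Placing $j$ immediately before $k$ is at least as good as the reverse order when $d_ju_k\le d_ku_j$.

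We may therefore keep only the LLMs with $d_k<u_k$ and number them in increasing order of $d_k/u_k$. The optimal loss is $F(1,N)$, where

$$F(k,n)=\min\{F(k+1,n),\ d_k+(1-u_k)F(k+1,n-1)\},$$

and $F=1$ when $n=0$ or no LLM remains.

**Batches.** We use the usual knapsack rounding. Round each $d_k$ up to a multiple of $\epsilon_\mu/N$. For each prefix of the LLMs, each size, and each rounded total charge up to $2$, tabulate the least failure product. An optimal batch has $d(S)\le1$, so its rounded charge is in range. The table gives a batch within $\epsilon_\mu$ of optimal in $O(KN^2/\epsilon_\mu)$ time.

### A.3 AIC

We use the tangent inequality

$$x\ge\gamma+\gamma\ln(x/\gamma)\qquad(x,\gamma>0). \tag{4}$$

Let $S^\circ$ be an optimal batch, let $\gamma$ be the largest grid point not exceeding $r(S^\circ;u)$, and let $S$ be the oracle's answer at $\gamma$. If $\gamma>0$, then (4) and the optimality of $S$ for its weights give

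$$v(S;u,d)\ge\gamma+\gamma\ln\frac{r(S^\circ;u)}\gamma-d(S^\circ)\ge v(S^\circ;u,d)-\epsilon_\mu .$$

If $\gamma=0$, then $v(S;u,d)\ge-d(S^\circ)\ge v(S^\circ;u,d)-\epsilon_\mu$.

### A.4 AWC with One Fallback Call

**Lemma 3.** *On a matroid, $O(K^4)$ independence queries suffice to find a batch with fallback whose loss is at most that of every batch.*

*Proof.* We return the best of the empty batch, the singletons, and one further candidate for each $k$ with $u_k<1$. Let $S^\circ$ be an optimal batch, which we may assume is nonempty, and let $k$ be its member with the largest $u_k$. If $u_k=1$, then $\{k\}$ is optimal. Otherwise we show that the candidate for this $k$ suffices.

**Step 1: Build a chain of sets.** Discard every $j$ with $u_j>u_k$, and put $w_j=-\ln(1-u_j)$. For $\gamma\in[0,1]$, the greedy algorithm maximizes $\gamma w(S)-d(S)$ over independent sets containing $k$. It sorts the other elements by decreasing $\gamma w_j-d_j$, together with a dummy of weight zero. It takes an element exactly when that element precedes the dummy and is not spanned by $k$ and its predecessors.

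As $\gamma$ increases, $O(K^2)$ swaps of adjacent tied elements keep the list sorted, because two distinct lines cross at most once. In a swap, the element moved forward can only enter the greedy set, and the element moved back can only leave it. No other element is affected.

With $O(K^3)$ queries we thus obtain sets $S_0,\dots,S_n$ and points $0=\gamma_0\le\dots\le\gamma_{n+1}=1$. Each $S_l$ is optimal throughout $[\gamma_l,\gamma_{l+1}]$, and $|S_l\setminus S_{l-1}|\le1$.

**Step 2: Bound the optimal batch from below.** Let $l$ be the first index with $e^{-w(S_l)}\le\gamma_{l+1}$. Set

$$\gamma=\max\{\gamma_l,e^{-w(S_l)}\},\qquad \delta=w(S_l)+\ln\gamma\ge0 .$$

The set $S_l$ is optimal at $\gamma$, so (4) gives

$$e^{-w(S^\circ)}+d(S^\circ)\ge\gamma(1-\ln\gamma)-\gamma w(S_l)+d(S_l)=\gamma(1-\delta)+d(S_l). \tag{5}$$

If $\delta=0$, the right side is the loss of the batch $S_l$, and we take $S_l$ as the candidate.

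**Step 3: Recover the gap with the fallback.** If $\delta>0$, then $\gamma=\gamma_l$, $l\ge1$ and $e^{-w(S_{l-1})}>\gamma$. Hence $w(S_l)-w(S_{l-1})>\delta$. So $S_l\setminus S_{l-1}$ is a single element $i$, and $w_i>\delta$. Both sets are optimal at $\gamma$, which gives

$$d_i\ge d(S_l)-d(S_{l-1})=\gamma\big(w(S_l)-w(S_{l-1})\big)\ge\gamma\delta .$$

The set $H=S_l\setminus\{i\}$ contains $k$, so $w(H)\ge w_k\ge w_i>\delta$. The candidate $(H;i)$ therefore has loss

$$d(S_l)-(1-e^{-w(H)})d_i+\gamma e^{-\delta}\le d(S_l)-\gamma\delta+\gamma(1+\delta)e^{-\delta}\le d(S_l)+\gamma(1-\delta).$$

By (5), this is at most the loss of $S^\circ$. ∎

If the returned action has $d_i>u_i$, we drop its fallback. This cannot increase the loss.

## B Reward Analysis

Let $m_k=1-\mu_k$ for AIC and $m_k=\mu_k$ otherwise. List an action as $A=(a_1,\dots,a_n)$, with batches in index order and any fallback last. Define $p_{a_i}(A)=1$ for SUC and $p_{a_i}(A)=\prod_{j<i}(1-m_{a_j})$ otherwise. Set $p_k(A)=0$ for $k\notin A$. Then

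$$p_k(A)\le\omega_k(A;\mu),\qquad \sum_kp_k(A)m_k\le\bar r. \tag{6}$$

For AWC and AIC, the second bound holds because the sum telescopes to $1-\prod_i(1-m_{a_i})$.

**Lemma 4.** *Let $\hat A$ be the output of a planner from Section 4.2, and let $A$ be any comparator action. Then*

$$v(\hat A;\mu,d)\ge v(\hat A;u,d)-\sum_kp_k(\hat A)[u_k-\mu_k]^+, \tag{7}$$

$$v(\hat A;u,d)\ge v(A;\mu,d)-\sum_kp_k(A)[\mu_k-u_k]^+-\epsilon_\mu . \tag{8}$$

*If skipping is available, then also $v(\hat A;u,d)\ge0$. With batch comparators, the same statements hold for the batch planner of A.2 and the planner of A.4.*

*Proof.* For a batch $A$, replacing one mean at a time gives

$$v(A;u,d)-v(A;\mu,d)=\sum_ip_{a_i}(A)\,(u_{a_i}-\mu_{a_i})\,\phi_i. \tag{9}$$

Here $\phi_i$ is $1$ for SUC, $\prod_{j>i}u_{a_j}$ for AIC, and $\prod_{j>i}(1-u_{a_j})$ for AWC. For a cascade, write $x_i(u)$ for the quantities in (2). Then

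$$x_i(\mu)-x_i(u)=(1-\mu_{a_i})\big(x_{i+1}(\mu)-x_{i+1}(u)\big)+(u_{a_i}-\mu_{a_i})x_{i+1}(u),$$

so (9) holds with $\phi_i=x_{i+1}(u)$. Every member of a returned cascade has $d_k\le u_k$, so $x_i(u)\in[0,1]$ by induction. The loss of $(H;i)$ is $d(H)$ plus the loss of the corresponding cascade with zero charges on $H$, so this case is covered too. Thus $\phi_i\in[0,1]$ for every returned action, which proves (7).

By Appendix A, $\hat A$ is within $\epsilon_\mu$ of every comparator action under $(u,d)$. For a batch $A$, inequality (8) then follows from (9).

For a comparator cascade, put $x'_{n+1}=1$ and $x'_i=\min\{1,d_{a_i}+(1-u_{a_i})x'_{i+1}\}$. Then $x'_1$ is the loss under $(u,d)$ of a prefix of $A$, which is itself a comparator action. Moreover,

$$x'_i-x_i(\mu)\le(1-\mu_{a_i})\big(x'_{i+1}-x_{i+1}(\mu)\big)+[\mu_{a_i}-u_{a_i}]^+ .$$

Unrolling this recursion proves (8). The claims about skipping hold by construction. ∎

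With an $\alpha$-approximate oracle for AWC, (8) holds with $\alpha\,r(A;\mu)-d(A)$ in place of $v(A;\mu,d)$. The upper-bound proofs below then apply with $\alpha r^*$ in place of $r^*$.

## C Proof Appendix

### C.1 Proof of Lemma 1

The case $m=0$ is immediate, using $U_n\le b_J/n$ for (d). Assume $m>0$, and let $Z$ denote one sample.

**Step 1: Bound errors in the wrong direction.** For $a>0$, convexity gives

$$\mathbb Ee^{-aZ}\le\exp\big(-m(1-e^{-a})\big)\le e^{-ma/(1+a)}.$$

So $\exp\big(\frac a{1+a}(nm-(1+a)s_n)\big)$ is a supermartingale. Let $x\in[0,1)$. If $U_n<(1-x)m$, then $nm-(1+\eta_j+x)s_n>b_j$ for some $j$. Ville's inequality (C.7), with $a=\eta_j+x\le2$, gives

$$\Pr\{\exists n:U_n<(1-x)m\}\le\sum_je^{-(j+h)}e^{-b_jx/3}.$$

For $a\ge1$, we have $\mathbb Ea^Z\le e^{m(a-1)}\le a^{am}$, so $a^{s_n-anm}$ is a supermartingale. Let $x\ge0$. If $L_n>(1+x)m$, then for some $j$ we have $s_n-anm>b_j$ with $a=(1+\eta_j)(1+x)$. Since $\ln(1+\eta_j)\ge\eta_j/3$,

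$$\Pr\{\exists n:L_n>(1+x)m\}\le\sum_je^{-(j+h)}(1+x)^{-b_j}.$$

Setting $x=0$ in both bounds gives the probability in (a). Since $b_j\ge3/\eta_j\ge3$, each right side integrates over $x\ge0$ to at most

$$\sum_je^{-(j+h)}\frac3{b_j}\le\epsilon e^{-h}\sum_{j\ge0}(2/e)^j\le4\epsilon e^{-h}.$$

This proves (b).

**Step 2: Sum the widths.** Let $g_n=\min_j(\eta_jm+b_j/n)$, with $g_0=\infty$. There are three ranges.

- If $nm\ge h/\epsilon^2$, the choice $j=0$ gives $g_n\le4\epsilon m$.
- If $h/\eta_j^2\le nm<4h/\eta_j^2$ for some $1\le j\le J$, then $g_n\le(3j+4)\eta_jm$. There are at most $4h/(m\eta_j^2)$ such $n$. These terms total at most $(4h/\epsilon)\sum_{j\ge1}(3j+4)2^{-j}=40h/\epsilon$.
- At most $h/m+1$ indices $n\ge0$ have $nm<h$.

Consequently,

$$\sum_{n\ge0}\big[\min\{m,g_n\}-4\epsilon m\big]^+\le42h/\epsilon. \tag{10}$$

For $h=1$, using $g_n\le m+3(J+1)/n$ in the third range gives

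$$\sum_{1\le n<\nu}[g_n-4\epsilon m]^+\le41/\epsilon+3(J+1)\big(1+\ln(1+\nu)\big). \tag{11}$$

On the event in (a), the inequality $L_\nu\le m$ with $j=0$ gives the bound on $s_\nu$. The inequality $U_n\ge m$ gives $s_n\ge(nm-b_j)/(1+\eta_j)$ for every $j$. Hence $L_n\ge m-2\eta_jm-2b_j/n$, and so $m-L_n\le2\min\{m,g_n\}$. Now (10) completes (a).

**Step 3: Sum the sampling errors.** Let $W_n=|s_n/n-m|$ and $n_0=1/(\epsilon^2m)\ge1$. Since $\mathbb EW_n\le\sqrt{m/n}$, we have $\sum_{n\le n_0}\mathbb EW_n\le2/\epsilon$.

For $n>n_0$, we have $\mathbb EW_n^4\le(nm+3n^2m^2)/n^4\le4m^2/n^2$. Using $[x-a]^+\le x^4/(8a^3)$ and $\sum_{n>n_0}n^{-2}\le2/n_0$, we obtain

$$\mathbb E\sum_{n\ge1}[W_n-\epsilon m]^+\le3/\epsilon. \tag{12}$$

For $n\ge1$, the definitions give $m-L_n\le\min\{m,g_n\}+W_n$ and $U_n-m\le g_n+2W_n$. Part (c) follows from (10) and (12). Part (d) follows from (11), (12) and Jensen's inequality, with $n=0$ contributing at most $1$. ∎

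### C.2 Proof of Theorem 1

Whether LLM $k$ is called in round $t$ depends only on earlier rounds and, for AWC, on $(X_{t,j})_{j\ne k}$. This information is independent of $(X_{t,k},y_{t,k})$. The successive observations of $k$, extended by fresh samples after its last call, are therefore i.i.d. So Lemma 1 applies to each LLM separately.

Let $\mathbb E_t$ denote expectation given the history before round $t$. Call a random $\tau\in\{0,\dots,T\}$ *admissible* if the following hold:

- The event $\{t\le\tau\}$ is determined before round $t$.
- Steps 2–5 of Algorithm 1 are executed in every round $t\le\tau$.
- Either skipping is available, or $\underline c_t\le c$ for all $t\le\tau$.

Let $\nu_k$ count the calls of $k$ up to round $\tau$. Steps 1 and 2 below apply to both modes.

**Step 1: Charge the regret to the price.** Let $p_k^*$ and $\omega_k^*$ be the averages of $p_k(A)$ and $\omega_k(A;\mu)$ under an optimal comparator distribution. Define

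$$\xi_t=\sum_kp^*_k[\mu_k-\bar\mu_{t,k}]^+,\qquad \chi_t=\sum_kp_k(A_t)[\bar\mu_{t,k}-\mu_k]^+,\qquad \zeta_t=\frac1\rho\sum_k\omega_k^*[\underline c_{t,k}-c_k]^+ .$$

We have $v(A_t;\mu,\lambda_t\underline c_t)=r(A_t;\mu)-\lambda_t\mathbb E_t\hat y_t$ and $\sum_k\omega^*_k\underline c_{t,k}\le\rho(1+\zeta_t)$. Average (8) over the comparator, combine it with (7), and use the price update. This yields

$$r^*-r(A_t;\mu)+\frac{\mathbb E_t\lambda_{t+1}-\lambda_t}\beta\le\xi_t+\chi_t+\epsilon_\mu+\lambda_t\rho\,\zeta_t. \tag{13}$$

For $t\le\tau$, the last term can be replaced by $\bar r\zeta_t$. This is clear if $\zeta_t=0$ or $\lambda_t\rho\le\bar r$. In the remaining case skipping is available, so the planned value is nonnegative. Then (7) bounds the left side of (13) by $r^*-\lambda_t\rho+\chi_t\le\chi_t$.

**Step 2: Bound the estimation errors.** Lemma 1(b) and (6) give $\mathbb E\xi_t\le4\epsilon_\mu\bar r$. Since $\sum_k\omega_k^*c_k\le\rho$, Lemma 1(b) also gives $\mathbb E\zeta_t\le4\epsilon_ce^{-h}$. Using both parts of (6),

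$$\mathbb E\sum_{t\le\tau}\chi_t\le6\epsilon_\mu\bar rT+\mathbb E\sum_{t\le\tau}\sum_{k\in\mathcal F_t}[\bar\mu_{t,k}-\mu_k-6\epsilon_\mu m_k]^+ .$$

Each sample size $n<\nu_k$ of LLM $k$ occurs once in the last sum. For AIC, Lemma 1(c) bounds its expectation by $45K/\epsilon_\mu$. For AWC and SUC, write $\epsilon_\mu=2^{-J}$. Lemma 1(d), concavity and $\sum_k\nu_k\le NT$ bound it by

$$48K/\epsilon_\mu+3K(J+1)\big(1+\ln(1+NT/K)\big).$$

Since $NT/K\le4^JN/\bar r$, the final factor is at most $2(J+1)+\ln(N/\bar r)$. Since $(J+1)^2=O(2^J)$, the whole expression is $O(K/\epsilon_\mu+K\ln^2(N/\bar r))$.

Both $\epsilon_\mu\bar rT$ and $K/\epsilon_\mu$ are $O(\sqrt{\bar rKT})$. Summing the modified form of (13) over $t\le\tau$ therefore gives, for every admissible $\tau$,

$$\mathbb E\Big[\sum_{t\le\tau}\big(r^*-r(A_t;\mu)\big)+\frac{\lambda_{\tau+1}}\beta\Big]\le\frac{\lambda_1}\beta+O(\Gamma)+4\bar rT\epsilon_ce^{-h}. \tag{14}$$

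**Step 3: Conclude for soft mode.** Let $\tau$ be the largest $t\le T$ such that $\underline c_s\le c$ for all $s\le t$. This time is admissible. Let $\mathcal E$ be the event that Lemma 1(a) holds for the costs of all $K$ LLMs. Its complement has probability at most $4Ke^{-h}=1/(2T)$, and $\tau=T$ on $\mathcal E$.

The first and last terms on the right of (14) are each at most $1$. The rounds after $\tau$ add at most $\bar rT/(2T)$ to the regret. Since $\lambda_{\tau+1}>0$, we conclude that $R(T)=O(\Gamma)$. ∎

### C.3 Proof of Theorem 2

Define the realized, mean and estimated spending up to $\tau$, and the estimated excess:

$$Y=\sum_{t\le\tau}\sum_{k\in\mathcal F_t}y_{t,k},\qquad M=\sum_kc_k\nu_k,\qquad \hat Y=\sum_{t\le\tau}\hat y_t,\qquad Q=\hat Y-\rho\tau .$$

**Step 1: Bound the excess by the price.** For $|x|\le1/2$ we have $\ln(1+x)\ge x-x^2$. Also $(\hat y_t-\rho)^2\le N(\hat y_t+\rho)$. Hence

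$$\ln(\lambda_{\tau+1}/\lambda_1)\ge\beta Q-\beta^2N(Q+2B).$$

By (1), in either mode,

$$[Q]^+\le\frac2\beta\Big[\ln\frac{\lambda_{\tau+1}}{\lambda_1}\Big]^++D. \tag{15}$$

**Step 2: Bound the price.** Take $\tau$ and $\mathcal E$ from Step 3 of C.2. Since $\lambda_1=\beta$, inequality (14) gives $\mathbb E[\lambda_{\tau+1}/\lambda_1]\le\bar rT+O(\Gamma)=O(T^2)$. By Markov's inequality, this ratio is $O(T^3)$ with probability at least $1-1/(2T)$. On that event, (15) gives $Q\le O(h/\beta)+D=O(D)$.

**Step 3: Pass to realized costs.** If $\mathcal E$ also holds, then $\tau=T$ and $\hat Y\le B+O(D)$. Summing Lemma 1(a) over the LLMs gives

$$M-\hat Y\le8\epsilon_cM+84Kh/\epsilon_c,\qquad Y\le(1+\epsilon_c)M+3Kh/\epsilon_c .$$

By (1), $M\le(1+16\epsilon_c)(B+O(D))=B+O(D)$, and then $Y\le B+O(D)$. So $V(T)=O(D/T)$ with probability at least $1-1/T$. The theorem follows because $h=O(\ln T)$. ∎

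### C.4 Proof of Theorem 3

**Parts (a) and (c).** Use the planner of A.4 for (a) and the batch planner of A.2 for (c). The observation about i.i.d. samples at the start of C.2 still holds. Beyond that, C.2 and C.3 use the planner only through (6) and Lemma 4, so both proofs apply.

**Part (b), Step 1: Construct the matroids, following [2].** Give LLM $k$ the integer weight $\kappa_k=K^2+k$. The $N$-element sets have at most $N^2+1$ distinct total weights. Let $W$ be the most frequent total, and let $\mathcal C$ be the family of $N$-element sets that attain it. Then

$$|\mathcal C|\ge2^K/K^3,\qquad NK^2<W\le K^3.$$

Sets with fewer than $N$ elements have weight below $W$, and sets with $N$ elements have weight at most $2W$.

For $S^\circ\in\mathcal C$, let $\mathcal S(S^\circ)$ consist of all sets of size at most $N$ outside $\mathcal C\setminus\{S^\circ\}$. To see that this is a matroid, we need only augment a set $I$ of size $N-1$ from an independent set $I'$ of size $N$. If $I\subset I'$, use $I'$. Otherwise two elements of $I'\setminus I$ give extensions of different weights, and one of these extensions lies outside $\mathcal C$. The same argument applies when all of $\mathcal C$ is removed.

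**Step 2: Show that every other batch loses.** Use deterministic costs $c_k=\kappa_k/W$ and means $\mu_k=1-e^{-c_k}$. Then $r(S;\mu)=1-e^{-c(S)}$, and $S^\circ$ shows that $r^*\ge1-1/e$. Put

$$\psi(x)=e^{-x}-e^{-1}+e^{-1}(x-1),$$

which is at least $(x-1)^2/(2e^2)$ on $[0,2]$. If the learner plays batches $S_t$, then

$$R(T)+T\,\mathbb EV(T)\ge\mathbb E\sum_t\psi(c(S_t)).$$

Every independent set $S\ne S^\circ$ has $|c(S)-1|\ge1/W$, and so $\psi(c(S))\ge1/(15K^6)$.

**Step 3: Hide the good batch.** Run the learner on the matroid that excludes all of $\mathcal C$. It queries or plays at most $|\mathcal C|/2$ sets. A uniformly random $S^\circ\in\mathcal C$ is none of these with probability at least $1/2$. In that case, the run on $\mathcal S(S^\circ)$ with the same randomness is identical and never plays $S^\circ$. Averaging over $S^\circ$ gives the bound $T/(30K^6)$. ∎

### C.5 Proof of Theorem 4

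A round costs at most $N$, so the stopping rule ensures $V(T)=0$. If $B<K$, the regret bound follows from $R(T)\le\bar rT$. Assume $B\ge K$, so that $D\le2\sqrt{KB}$. Let $\tau$ be the number of rounds before the algorithm stops. This time is admissible, and we use the notation of C.3.

**Step 1: Bound the cost estimation error.** For each $k$, the terms $\mathbb I\{k\in\mathcal F_t\}(y_{t,k}-c_k)$ are martingale differences with total variance at most $c_k\mathbb E\nu_k$. Hence $\mathbb EM=\mathbb EY\le B$, and

$$\mathbb E|Y-M|\le\sum_k\sqrt{c_k\mathbb E\nu_k}\le\sqrt{KB}.$$

Lemma 1(c) gives $\mathbb E[M-\hat Y]^+\le5\epsilon_cB+45K/\epsilon_c$. By (1), $\mathbb E[Y-\hat Y]^+=O(D)$.

**Step 2: Pay for the skipped rounds.** If $\tau<T$, then $Y>B-N$. So in all cases

$$\rho(T-\tau)\le N+[Y-\hat Y]^++[Q]^+ .$$

Multiply by $\lambda_1=\bar r/\rho$, and apply (15) with $2[\ln x]^+\le x$. This gives

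$$r^*(T-\tau)\le\frac{\lambda_{\tau+1}}\beta+\lambda_1\big(N+D+[Y-\hat Y]^+\big).$$

The term $\lambda_{\tau+1}/\beta$ is exactly the one on the left of (14). We also have $1/\beta=4D$, $N\le D$ and $4\bar rT\epsilon_c\le\lambda_1D$. Therefore

$$R(T)=\mathbb E\Big[\sum_{t\le\tau}\big(r^*-r(A_t;\mu)\big)+r^*(T-\tau)\Big]\le O(\Gamma+\lambda_1D).$$

Finally, $\lambda_1D\le2\bar r\sqrt{KT/\rho}$. ∎

### C.6 Proof of Theorem 5

**Step 1: Plant special LLMs.** Fix an integer $1\le G\le K/16$ and a number $q\le1/2$. Put $\Delta=\frac1{16}\sqrt{K/(qGT)}$, which is at most $1/8$ in both applications below. Make each LLM *special* independently with probability $G/(2K)$.

One observed quantity of each LLM is an independent Bernoulli variable. Its mean is $q$ for ordinary LLMs and $q'=q(1\pm\Delta)$ for special ones. Everything else is deterministic. By C.7, $\mathrm{kl}(q,q')\le4q\Delta^2$.

Suppose at most $G$ LLMs are observed per round. Let $n_k$ count the observations of $k$, and let $n_{\rm sp}$ count those of special LLMs. Write $\bar n_k=\mathbb E[n_k\mid k\text{ ordinary}]$, so that $\sum_k\bar n_k\le2GT$. Apply the change of measure in C.7 given the types of the other LLMs, and then Jensen's inequality. This gives

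$$\mathbb E[n_k\mid k\text{ special}]\le\bar n_k+T\sqrt{2q\Delta^2\bar n_k}.$$

By the Cauchy–Schwarz inequality,

$$\mathbb En_{\rm sp}\le\frac G{2K}\Big(2GT+2T\Delta\sqrt{qKGT}\Big)\le\frac{GT}8 .$$

Let $Z$ be the number of special LLMs, and let $\sigma=\min\{G,Z\}$. Since $\sigma\ge Z-Z^2/(4G)$ and $\mathbb EZ^2\le G/2+G^2/4$, we have $\mathbb E\sigma\ge5G/16$.

**Step 2: Prove (a).** Use zero costs, $G=N$ and $q=\bar r/(4N)$. For AWC and SUC, the Bernoulli variable is the outcome, with $q'=q(1+\Delta)$. For AIC, it is one minus the outcome, with $q'=q(1-\Delta)$.

We may pad every action to $N$ LLMs and reveal all their outcomes, since this only helps the learner. Replacing an ordinary member by a special one raises the reward by $q\Delta$ for SUC. For the other two models, the gain is at least $q\Delta(1-2q)^{N-1}\ge q\Delta/2$. The regret averaged over instances is therefore at least

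$$\frac{q\Delta}2\big(T\,\mathbb E\sigma-\mathbb En_{\rm sp}\big)\ge\frac3{32}q\Delta NT=\frac3{1024}\sqrt{\bar rKT}.$$

**Step 3: Prove (b).** Set every outcome to $1$. Take $G=1$ for AWC, where a cascade now stops after one call, and $G=N$ otherwise. In each model, the total reward is $\bar r/G$ times the number of calls. The Bernoulli variable is the cost, with $q=2\rho/G\le1/2$ and $q'=q(1-\Delta)$.

The comparator can play the $G$ cheapest LLMs with probability $1/(2(1-\Delta\sigma/G))$ and skip otherwise. It then makes at least $(G+\Delta\sigma)/2$ calls per round in expectation.

Let $n$ be the learner's total number of calls. Its expected spending satisfies

$$q(\mathbb En-\Delta\,\mathbb En_{\rm sp})\le\rho T+T\,\mathbb EV(T),$$

and hence

$$\mathbb En\le GT\Big(\frac12+\frac\Delta8+\frac{\mathbb EV(T)}{2\rho}\Big).$$

On average over instances, we obtain

$$R(T)+\frac{\bar rT}{2\rho}\mathbb EV(T)\ge\bar rT\Delta\Big(\frac5{32}-\frac18\Big)=\frac{\bar r}{512}\sqrt{\frac{KT}{2\rho}}.$$

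In both parts, some instance attains at least the average. ∎

### C.7 Technical Inequalities

We use the following standard facts; see [22].

**Ville's inequality.** A nonnegative supermartingale that starts at $1$ ever reaches a level $a>0$ with probability at most $1/a$.

**Change of measure.** Suppose two bandit instances have independent coordinates and differ only in one Bernoulli coordinate, whose means are $q$ and $q'$. If a learner observes that coordinate $n\le T$ times, then

$$\mathbb E_{q'}n\le\mathbb E_qn+T\sqrt{\mathrm{kl}(q,q')\,\mathbb E_qn/2}.$$

This is Pinsker's inequality combined with the chain rule for relative entropy. The Bernoulli relative entropy satisfies $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$.
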